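# Undecidability of the convergence of viscosity iteration methods for split feasibility and mixed equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether convergence theorems for viscosity methods can be checked mechanically. We consider explicit schemes that keep finitely many auxiliary vectors, initialize them by a formula in the starting point, and form arbitrary rational linear combinations. No algorithm decides whether such a scheme converges strongly to the viscosity solution of every consistent split feasibility and mixed equilibrium problem. The question is $\Pi^0_2$-hard, so neither convergence nor its failure has a complete system of finite certificates. The same holds for schemes of this kind with constant coefficients, both for weak convergence in split feasibility and for norm convergence in smooth strongly convex minimization. In contrast, we give a polynomial-time necessary and sufficient test for one-step Mann-type viscosity schemes built from nonexpansive mappings with a common fixed point by compositions and convex combinations with power-law weights.

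**Keywords:** split feasibility problem; mixed equilibrium problem; viscosity method; firmly nonexpansive; undecidability

## 1 Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H$ and $H_2$, and let $A:H\to H_2$ be a nonzero bounded linear operator. The split feasibility problem of Censor and Elfving [1] asks for a point $x$ with

$$x\in C\quad\text{and}\quad Ax\in Q. \tag{1.1}$$

We denote its solution set by $\Gamma$ and put $f(x)=\frac12\|Ax-P_QAx\|^2$. Given bifunctions $F_1,F_2:C\times C\to\mathbb R$, the mixed equilibrium problem asks for $x\in C$ with

$$F_1(x,y)+F_2(x,y)\ge0,\quad\forall y\in C. \tag{1.2}$$

We denote its solution set by $\mathrm{MEP}(F_1,F_2)$ and its resolvent by $T_r$.

To find a point of $\Omega=\Gamma\cap \mathrm{MEP}(F_1,F_2)$, Deng, Chen and Dong [2] studied the viscosity iteration (compare [3, 4])

$$x_{n+1}=\theta_nx_n+(1-\theta_n)\big[\varepsilon_n\gamma g(x_n)+(I-\varepsilon_n\mu B)S_nx_n\big]. \tag{1.3}$$

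Here $g$ is a contraction, $B$ is strongly monotone, and $S_n$ is a regularized form of $T_rP_C(I-\lambda_n\nabla f)$. Many variants of (1.3) have been proposed, each with its own proof, and small changes can destroy convergence (Remark 3.3). All of this work treats instances of one question: *given an iteration formula, does it converge to the desired solution for all admissible data?*

There are reasons to hope for a general procedure. For many operator classes, the worst case over a fixed number of steps is the value of a semidefinite program [5–7]. Semidefinite programs are also used to search for Lyapunov proofs of convergence [8, 9] and for cycles that disprove it [10].

The purpose of this paper is to show that no general procedure exists. From a two-counter machine we construct a scheme, in the sense of Definition 2.3, with one of two behaviors (Theorem 3.8).

- If the machine visits a marked state infinitely often, the scheme converges strongly to the viscosity solution of every admissible problem in every Hilbert space.
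- Otherwise it converges to a point outside $\Omega$ for some feasibility problem in $\mathbb R^{12}$.

The part of the scheme that encodes the machine has constant rational coefficients and bounded iterates. It therefore also gives undecidability for time-invariant projection and gradient methods (Section 4). The construction uses auxiliary vectors and combinations that are not convex. When $S_n$ in (1.3) is built from nonexpansive mappings by compositions and convex combinations with power-law weights, we solve the decision problem completely (Theorem 3.2).

The closest earlier undecidability theorems concern a given piecewise affine map [11, 12] or arbitrary switching between given matrices [13]. From that literature we borrow the representation of a machine by a piecewise affine map. Our schemes contain no tests or switching, and their only nonlinear ingredients are unknown mappings, over which the convergence statement quantifies. The difficulty is to force an arbitrary such mapping to respect the computation. Our result also differs from the known noncomputability of fixed points and convergence rates [14, 15], which arises for methods already known to converge.

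## 2 Preliminaries

We call the data *admissible* if $\Omega\ne\emptyset$ and the following conditions hold.

- (S1) Each $F_i$ vanishes on the diagonal, satisfies $F_i(x,y)+F_i(y,x)\le0$, is upper hemicontinuous in $x$, and is convex and lower semicontinuous in $y$. Moreover, $r>0$ and $0<\lambda<2/\|A\|^2$.
- (S2) $B:H\to H$ is $k$-Lipschitz and $\eta$-strongly monotone, and $0<\mu<2\eta/k^2$. The mapping $g:H\to H$ is a $\beta$-contraction, $\gamma>0$, and $\gamma\beta<\tau:=\mu(\eta-\mu k^2/2)$.

The parameter sequences lie in $[0,1]$ and satisfy

- (C1) $\varepsilon_n\to0$ and $\sum_n\varepsilon_n=\infty$;
- (C2) $0<\liminf_n\theta_n\le\limsup_n\theta_n<1$.

The resolvent $T_rx$ is the unique $z\in C$ with $F_1(z,y)+F_2(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The *viscosity solution* on a nonempty closed convex set $F$ is the unique $x^*\in F$ with

$$\langle(\gamma g-\mu B)x^*,x-x^*\rangle\le0,\quad\forall x\in F. \tag{2.1}$$

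A mapping $T$ is *firmly nonexpansive* if $2T-I$ is nonexpansive.

**Proposition 2.1** ([4, 16, 17])

- (i) *$p=P_Cx$ if and only if $p\in C$ and $\langle x-p,y-p\rangle\le0$ for all $y\in C$.*
- (ii) *$P_C$ and $T_r$ are firmly nonexpansive, and $\operatorname{Fix}T_r=\mathrm{MEP}(F_1,F_2)$.*
- (iii) *A nonexpansive gradient of a convex function is firmly nonexpansive. In particular, $I-2\|A\|^{-2}\nabla f$ is nonexpansive.*
- (iv) *If $T$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*
- (v) *A Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.*
- (vi) *Under* (S2), *$I-\varepsilon\mu B$ is $(1-\varepsilon\tau)$-Lipschitz for $\varepsilon\in[0,1]$.*

**Lemma 2.2** ([18]) *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\sigma_n)s_n+\sigma_n\delta_n$, where $\sigma_n\in[0,1]$, $\sum\sigma_n=\infty$ and $\limsup\delta_n\le0$. Then $s_n\to0$.*

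**Definition 2.3** A *formula* is a finite list of assignments. Each assignment forms a rational linear combination of available vectors, or applies one of the given mappings to an available vector.

A *stationary scheme* consists of two formulas. The first computes a finite tuple of vectors, the initial state, from an arbitrary starting point $x_0$. The second computes each state from the preceding one. A designated component of the $n$th state is the $n$th iterate, for $n\geq1$.

A *viscosity scheme* is defined in the same way, with the mappings $T_r$, $P_C$, $\lambda\nabla f$, $\gamma g$ and $\mu B$. Its second formula may also multiply vectors by $\varepsilon_n$ and $\theta_n$. It is *correct* if its iterates converge strongly to the viscosity solution on $\Omega$ for all admissible data, all starting points and all sequences satisfying (C1) and (C2).

**Definition 2.4** A *two-counter machine* has states $1,\dots,m$, one of them marked, and two counters with nonnegative integer values. Each state carries one of two instructions:

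- increase a specified counter by one and go to a specified state;
- if a specified counter is zero, go to one specified state, and otherwise decrease it by one and go to another.

The run starts in state $1$ with both counters zero. The machine is *recurrent* if this run visits the marked state infinitely often.

A decision problem is *$\Pi^0_2$-hard* if every statement $\forall i\,\exists j\,\mathcal R(i,j)$, with $\mathcal R$ a decidable relation on the natural numbers, can be effectively converted into an equivalent instance of it. For such a problem, neither the positive nor the negative instances are recursively enumerable [19].

**Lemma 2.5** ([19, 20]) *Recurrence of two-counter machines is $\Pi^0_2$-hard.*

Indeed, let a program search for a witness $j$ for $i=0,1,2,\dots$ in turn, passing through a marked instruction after each success. Minsky's construction simulates it step by step with two counters.

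Define angles $\vartheta_1,\dots,\vartheta_6$ by $e^{\mathrm i\vartheta_l}=G_l/\overline{G_l}$, where the $G_l$ are $2+\mathrm i$, $3+2\mathrm i$, $4+\mathrm i$, $5+2\mathrm i$, $6+\mathrm i$ and $5+4\mathrm i$. Their sines and cosines are rational. Put

$$t_n=\Big(\frac{1+\cos n\vartheta_1}2,\dots,\frac{1+\cos n\vartheta_6}2\Big)\in[0,1]^6. \tag{2.2}$$

**Lemma 2.6** *For every $\delta>0$ there is $L$ such that any $L$ consecutive terms of $\{t_n\}$ are $\delta$-dense in $[0,1]^6$.*

*Proof* The twelve numbers $G_l,\overline{G_l}$ are pairwise nonassociate Gaussian primes. By unique factorization, the numbers $e^{\mathrm i\vartheta_l}$ are multiplicatively independent. By Kronecker's theorem, the multiples of $(\vartheta_1,\dots,\vartheta_6)$ are dense in the torus. Hence some initial block of them is $\delta$-dense, and every block of the same length is a translate of that one. The map from the torus onto the cube in (2.2) is nonexpansive. $\square$

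## 3 Main results

We begin with a class of schemes for which convergence can be decided.

**Algorithm 3.1** Let $T_1,\dots,T_m:H\to H$ be nonexpansive, with $F=\bigcap_l\operatorname{Fix}T_l\ne\emptyset$. Put $S_nx=u_N$, where $u_0=x$ and each of $u_1,\dots,u_N$ is given by a *mapping rule* or an *averaging rule*:

$$u_i=T_lu_j\qquad\text{or}\qquad u_i=(1-\lambda_{i,n})u_j+\lambda_{i,n}u_{j'}\qquad(j,j'<i).$$

Here $\lambda_{i,n}=c_i(n+1)^{-a_i}$, with $c_i\in(0,1)$ and rational $a_i\ge0$. Generate $\{x_n\}$ by (1.3) under (S2) and (C2), with $\varepsilon_n=(n+1)^{-a}$ and rational $a\in(0,1]$.

For each rule, draw an arc $i\to j$ of length $0$. For an averaging rule, also draw an arc $i\to j'$ of length $a_i$. Let $d(i)\in[0,\infty]$ be the length of a shortest path from $N$ to $i$. Call $i$ *live* if $d(i)<a$. Call an averaging rule *active* if $d(i)+a_i<a$.

Let $\approx$ be the smallest equivalence relation on the live indices such that

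- (a) $0\approx N$;
- (b) $i\approx j$ for each live averaging rule, and also $i\approx j'$ if it is active;
- (c) two live mapping rules with the same $T_l$ and equivalent arguments have equivalent results.

Consider the condition

(T) *for every $l$ there is a live rule $u_i=T_lu_j$ with $i\approx j\approx0$.*

It can be checked in polynomial time by shortest paths and congruence closure [21]. Sufficient conditions are known for many compositions and averages of operators; see, for example, [22]. The next theorem gives an exact condition. Its selection of indices follows an idea of Maingé [23].

**Theorem 3.2** *If* (T) *holds, Algorithm 3.1 always converges strongly to the viscosity solution on $F$. If* (T) *fails, there are finite-dimensional data for which it converges to no point of $F$. When all $a_i$ are zero, both assertions hold for every $\{\varepsilon_n\}$ satisfying* (C1), *with $a=1$ in the definition of* (T).

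*Proof* Step 1. We derive the basic estimates.

Let $x^*$ solve (2.1). Put $w=(\gamma g-\mu B)x^*$, $\sigma=\tau-\gamma\beta$ and $s_n=\|x_n-x^*\|^2$. Let $v_n$ be the bracket in (1.3). Proposition 2.1(vi) gives

$$\|v_n-x^*-\varepsilon_nw\|\le(1-\sigma\varepsilon_n)\|x_n-x^*\|.$$

Hence $\|x_n-x^*\|\le\max\{\|x_0-x^*\|,\|w\|/\sigma\}$, and

$$s_{n+1}\le\big(1-(1-\theta_n)\sigma\varepsilon_n\big)s_n+2(1-\theta_n)\varepsilon_n\langle w,v_n-x^*\rangle. \tag{3.1}$$

Evaluate the rules at $x=x_n$ and put $e_i=s_n-\|u_i-x^*\|^2\ge0$. A mapping rule gives $e_i\ge e_j$. An averaging rule gives

$$e_i=(1-\lambda_{i,n})e_j+\lambda_{i,n}e_{j'}+\lambda_{i,n}(1-\lambda_{i,n})\|u_j-u_{j'}\|^2. \tag{3.2}$$

Since $\|v_n-u_N\|=O(\varepsilon_n)$, we also have

$$s_n-s_{n+1}=(1-\theta_n)e_N+\theta_n(1-\theta_n)\|v_n-x_n\|^2+O(\varepsilon_n). \tag{3.3}$$

Step 2. We prove that (T) is sufficient.

Let $\mathcal N=\{n:s_n-s_{n+1}\le\varepsilon_n\}$. Suppose first that $\mathcal N$ is infinite, and take limits along it. By (3.3), $e_N=O(\varepsilon_n)$, $v_n-x_n\to0$ and $u_N-u_0\to0$. Following a shortest path and using (3.2), we obtain $e_i=O(\varepsilon_nn^{d(i)})$ for live $i$. Thus an active rule satisfies

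$$\|u_j-u_{j'}\|^2=O(\varepsilon_nn^{d(i)+a_i})\to0.$$

A live averaging rule that is not active has $a_i>0$, so $u_i-u_j\to0$.

The equivalence relation "$u_i-u_j\to0$" therefore satisfies (a) and (b). It satisfies (c) by nonexpansiveness. Now (T) gives $T_lx_n-x_n\to0$ for every $l$. By Proposition 2.1(iv) and (2.1),

$$\limsup_{n\in\mathcal N}\langle w,v_n-x^*\rangle\le0.$$

For $n\notin\mathcal N$ we have $s_{n+1}\le s_n-\varepsilon_n$, and $\{s_n\}$ is bounded. Together with (3.1), this gives

$$s_{n+1}\le(1-c\varepsilon_n)s_n+\varepsilon_n\delta_n$$

for all large $n$, with some $c>0$ and $\delta_n\to0$. This inequality also holds if $\mathcal N$ is finite. Lemma 2.2 yields $x_n\to x^*$.

Step 3. We prove that (T) is necessary.

Let $H$ have an orthonormal basis $\{\mathbf e_{[i]}\}$ indexed by the classes of $\approx$. For each live rule $u_i=T_lu_j$, put $T_l\mathbf e_{[j]}=\mathbf e_{[i]}$. This is consistent by (c). Let $T_l$ send $0$ and all remaining basis vectors to $0$. These mappings are nonexpansive, and we extend them to $H$ by Proposition 2.1(v). Then $0\in F$, while $u:=\mathbf e_{[0]}\notin F$ because (T) fails. Take $g\equiv u$, $B=I$ and $\gamma=\mu=1$.

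Define $\bar u_i$ and $\bar S_n$ by replacing $\lambda_{i,n}$ with $0$ in every averaging rule that is not active. At the input $u$, induction gives $\bar u_i=\mathbf e_{[i]}$ for live $i$. Hence $\bar S_nu=u$.

At any input $x$, and for $p\in F$, a second induction gives

$$\|u_i-\bar u_i\|\le K_i\,\varepsilon_n(n+1)^{d(i)}\|x-p\|\qquad(i\text{ live})$$

with constants $K_i$. For mapping rules and active rules, use $d(j)\le d(i)$ and $d(j')\le d(i)+a_i$. For the other live rules, also use $\lambda_{i,n}\le\varepsilon_n(n+1)^{d(i)}$ and $\|u_j-u_{j'}\|\le2\|x-p\|$.

Since $\bar S_n$ is nonexpansive, it follows that

$$\|x_{n+1}-u\|\le\big(1-(1-\theta_n)\varepsilon_n\big)\|x_n-u\|+(1-\theta_n)\varepsilon_nK_N\|x_n-p\|.$$

If $x_n\to p\in F$, then Lemma 2.2 gives $x_n\to u$, a contradiction. $\square$

**Remark 3.3** Each of $T_r$, $P_C$ and $I-\lambda\nabla f$ is a proper convex combination of $I$ and a nonexpansive mapping. When $\Omega\neq\emptyset$, their common fixed point set is $\Omega$. For their composition, all indices are equivalent under $\approx$. Hence, for admissible data and under (C1) and (C2), the sequence

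$$\bar x_{n+1}=\theta_n\bar x_n+(1-\theta_n)\big[\varepsilon_n\gamma g(\bar x_n)+(I-\varepsilon_n\mu B)T_rP_C(I-\lambda\nabla f)\bar x_n\big] \tag{3.4}$$

converges strongly to the viscosity solution on $\Omega$.

For a step $\lambda_n$ proportional to $(n+1)^{-b}$, condition (T) reads $b<a$. The statement of [2, Theorem 3.6] lets $\lambda_n\to0$ without relating it to $\varepsilon_n$, but some relation is needed. For example, take $H=C=\mathbb R$, $Q=\{0\}$, $A=B=I$, $F_1=F_2=0$, $g\equiv1$, $\gamma=\mu=1$ and $\lambda_n=\varepsilon_n$. With or without a vanishing Tikhonov term, (1.3) becomes

$$x_{n+1}=x_n+(1-\theta_n)\varepsilon_n\big(1-(2+o(1))x_n\big).$$

So $x_n\to\frac12$, although $\Omega=\{0\}$. Related thresholds for vanishing resolvent parameters are studied in [24].

We now turn to general schemes. We pass from machines to schemes through functional equations.

**Definition 3.4** A *gluing system* consists of two rational points $z^+,z^-\in\mathbb R^6$ and finitely many pairs of rational affine maps

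$$\phi_j,\psi_j:[0,1]^6\to\mathbb R^6,\qquad1\le j\le J,$$

which need not be injective. Let $Z$ be the compact set formed by $z^\pm$ and the images of these maps. A function $h:\mathbb R^6\to\mathbb R$ is *invariant* if $h\circ\phi_j=h\circ\psi_j$ for $1\le j\le J$. The system is *separable* if some Lipschitz invariant function satisfies $h(z^+)\ne h(z^-)$.

**Lemma 3.5** *From a two-counter machine one can compute a gluing system that is separable if and only if the machine is not recurrent.*

*Proof* Step 1. We construct the system.

Represent state $i$ with counter values $n_1,n_2$ by

$$\omega=(i,2^{-n_1},2^{-n_2})\in U:=[1,m]\times[0,1]^2.$$

An instruction that increases the first counter acts on the box $\{i\}\times[0,1]^2$ by changing the state and halving the second coordinate. A test of the first counter acts on $\{i\}\times\{1\}\times[0,1]$ by changing the state. It acts on $\{i\}\times[0,\frac12]\times[0,1]$ by changing the state and doubling the second coordinate. The second counter is treated in the same way.

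Thus the transition map $\kappa$ is rational affine and $2$-Lipschitz on each of finitely many boxes $U_l$. Distinct boxes are at distance at least $\frac12$, and the values of $\kappa$ lie in $U$. So $\kappa$ is Lipschitz with constant $L=2m+2$. Extend it to $\mathbb R^3$ with this constant. The run of the machine is $\omega_n=\kappa^n\omega_0$, where $\omega_0=(1,1,1)$.

Let $i_*$ be the marked state and let $\omega^{(1)}$ denote the first coordinate of $\omega$. Put

$$c=\frac1{2L},\qquad\chi(\omega)=\big(1-|\omega^{(1)}-i_*|\big)_+,\qquad\Lambda(\xi,\zeta)=\min\{\xi,(\zeta-\xi)_+\}.$$

Write points of $\mathbb R^6$ as $(\omega,\xi,\zeta,s)$. The coordinate $\xi$ is a clock, $\zeta$ is a threshold, and $s$ records visits to the marked state. We glue

$$(\omega,\xi,\zeta,s)\quad\text{to}\quad\big(\kappa\omega,\;c\xi,\;\zeta,\;s+\chi(\omega)\Lambda(\xi,\zeta)\big) \tag{3.5}$$

whenever $\omega\in U_l$, $\xi\in[0,1]$, $s\in[0,2]$, and either $\zeta-\xi\in[-1,0]$ or $\zeta-2\xi\in[0,1]$. Each of these regions is a rational affine image of the cube. On each of them $\chi$ is constant and $\Lambda$ equals $0$ or $\xi$, so (3.5) is rational affine there.

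We also glue

$$(\omega,0,\zeta,s)\quad\text{to}\quad(\omega_0,1,\zeta,s)\qquad(\omega\in U,\ \zeta\in[0,1],\ s\in[0,2]). \tag{3.6}$$

Finally, put $z^+=(\omega_0,1,0,0)$ and $z^-=(\omega_0,1,0,1)$. These data do not depend on the extension of $\kappa$ and are computable from the machine.

Step 2. We show that a recurrent machine gives a nonseparable system.

Let $h$ be Lipschitz and invariant. Fix an integer $p\ge1$ and put

$$\zeta=c^p,\qquad\Delta=\sum_{n>p}\chi(\omega_n)c^n.$$

Recurrence gives $0<\Delta\le c^p$.

Start at $(\omega_0,1,\zeta,s)$ with $s\in[0,1]$. We have $\zeta\le c^n$ for $n\le p$ and $\zeta\ge2c^n$ for $n>p$. So (3.5) can be applied indefinitely. It produces the points $(\omega_n,c^n,\zeta,s_n)$, where $s_n\uparrow s+\Delta\le2$. By invariance and (3.6),

$$h(\omega_0,1,\zeta,s)=h(\omega_n,c^n,\zeta,s_n)=h(\omega_n,0,\zeta,s_n)+O(c^n)=h(\omega_0,1,\zeta,s_n)+O(c^n).$$

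Therefore $h(\omega_0,1,\zeta,s)=h(\omega_0,1,\zeta,s+\Delta)$ for all $s\in[0,1]$. Iterating from $s=0$, we find $s'\in(1,1+c^p]$ with

$$h(\omega_0,1,c^p,0)=h(\omega_0,1,c^p,s').$$

Letting $p\to\infty$ gives $h(z^+)=h(z^-)$.

Step 3. We show that a nonrecurrent machine gives a separable system.

On $\mathbb R^3\times[0,1]\times\mathbb R$ define

$$V(\omega,\xi,\zeta)=\sum_{n\ge0}\chi(\kappa^n\omega)\,\Lambda(c^n\xi,\zeta).$$

The $n$th term lies in $[0,c^n]$. It is $2^{-n}$-Lipschitz in $\omega$ and $c^n$-Lipschitz in $\xi$. As a function of $\zeta$, it has slope in $[0,1]$ on $(c^n\xi,2c^n\xi)$ and is constant on either side. These intervals are pairwise disjoint. Hence $V$ is Lipschitz. Moreover,

$$V(\omega,0,\zeta)=0,\qquad V(\omega,\xi,\zeta)=\chi(\omega)\Lambda(\xi,\zeta)+V(\kappa\omega,c\xi,\zeta).$$

Choose $p$ such that the marked state is not visited at any time $n\ge p$. Then $V(\omega_0,1,\zeta)=0$ for $\zeta\le c^p$. It follows that

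$$h(\omega,\xi,\zeta,s)=(c^p-\zeta)_+\big(s+V(\omega,\xi,\zeta)\big)$$

respects both (3.5) and (3.6). This function is Lipschitz on $Z$, so it has a Lipschitz extension from $Z$ to $\mathbb R^6$. It satisfies $h(z^+)=0$ and $h(z^-)=c^p$. $\square$

The next algorithm uses differences of an unknown mapping as candidate solutions of a gluing system. Any violation of the equations reduces the norm of the iterate.

For $1\le l\le10$, put $\nu_l=(l,\frac12-l^2)\in\mathbb Q^2$. Since $\nu_1$ and $\nu_2$ are linearly independent, there are rational numbers $\alpha_i,\alpha_i'$ with $\nu_{i+3}=\alpha_i\nu_1+\alpha_i'\nu_2$ for $0\le i\le7$.

**Algorithm 3.6** Let a gluing system be given. Put $\phi_0\equiv z^+$, $\psi_0\equiv z^-$, $\sigma_0=-1$, and $\sigma_j=1$ for $j\ge1$. Let $T:H\to H$ be firmly nonexpansive and put $R=2T-I$. For an arbitrary starting point $x_0$, compute

$$o=Tx_0,\qquad d_l=T\big(o+l^3(o-x_0)\big)-o,\qquad v_i=d_{i+3}-\alpha_id_1-\alpha_i'd_2 \tag{3.7}$$

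for $1\le l\le10$ and $0\le i\le7$. For $z\in\mathbb R^6$ and $y\in H$, write

$$q(z)=o+2v_0+\sum_{i=1}^6z_iv_i,\qquad D_zy=R\big(q(z)+y\big)-R\big(q(z)\big).$$

Put $y_0=v_7$. With $t_n$ as in (2.2), define

$$\begin{aligned}w_{j,n}&=\tfrac12\big(D_{\phi_j(t_n)}y_n+\sigma_jD_{\psi_j(t_n)}y_n\big),\\ y_{n+1}&=\frac12y_n+\frac1{2(J+1)}\sum_{j=0}^JD_{\phi_j(t_n)}w_{j,n}.\end{aligned} \tag{3.8}$$

This is a stationary scheme in the single mapping $T$. Its state consists of $y_n$, $o$, $v_0,\dots,v_6$ and the pairs

$$\big(\cos(n\vartheta_l)v_i,\ \sin(n\vartheta_l)v_i\big),\qquad1\le i,l\le6.$$

Each pair starts at $(v_i,0)$ and is updated by a constant rational rotation matrix. The points $q(\phi_j(t_n))$ and $q(\psi_j(t_n))$ are fixed rational combinations of these vectors. The state has 81 components, whatever the gluing system.

**Theorem 3.7** *In every run of Algorithm 3.6, the computed vectors form a bounded set and $\|y_n\|$ is nonincreasing.*

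- (i) *If the gluing system is not separable, then $y_n\to0$ strongly for every Hilbert space, every firmly nonexpansive $T$ and every $x_0$.*
- (ii) *If it is separable, there are a compact convex set $C\subset\mathbb R^{12}$, a point $x_0$ with $P_Cx_0=0$, and a vector $\bar y$ with $-\bar y\notin C$, such that $T=P_C$ gives $y_n=\bar y$ for all $n$. In particular, $\bar y\neq0$.*

*Proof* Step 1. We prove a descent inequality.

Each $D_z$ is nonexpansive and fixes $0$. Also,

$$\|D_zy-D_{z'}y\|\le2\|q(z)-q(z')\|\le K|z-z'|, \tag{3.9}$$

where $K$ does not depend on $y$. Put $\ell_{j,n}=\|y_n\|^2-\|w_{j,n}\|^2$. The parallelogram law gives

$$\ell_{j,n}\ge\tfrac14\big\|D_{\phi_j(t_n)}y_n-\sigma_jD_{\psi_j(t_n)}y_n\big\|^2. \tag{3.10}$$

Applying the same law to (3.8), and using convexity of the squared norm, we obtain

$$\|y_{n+1}\|^2\le\|y_n\|^2-\|y_{n+1}-y_n\|^2-\frac1{2(J+1)}\sum_{j=0}^J\ell_{j,n}.$$

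Since $q(Z)$ is bounded and $T$ is nonexpansive, the first assertion follows. Summing the inequality gives

$$y_{n+1}-y_n\to0,\qquad\ell_{j,n}\to0\quad(0\le j\le J). \tag{3.11}$$

Step 2. We prove (i).

Fix $j\ge1$, $t\in[0,1]^6$ and $\delta>0$, and take $L$ from Lemma 2.6. For each $n$, choose $n'\in[n,n+L)$ with $|t_{n'}-t|\le\delta$. By (3.9) and (3.10),

$$\|D_{\phi_j(t)}y_n-D_{\psi_j(t)}y_n\|\le2\sqrt{\ell_{j,n'}}+2\|y_n-y_{n'}\|+K'\delta,$$

where $K'$ is independent of $n$ and $\delta$. The first two terms tend to zero by (3.11). Since $\delta$ is arbitrary, the left side tends to zero. Hence

$$h(z)=\limsup_{n\to\infty}\|D_zy_n-D_{z^+}y_n\|$$

is invariant. It is Lipschitz by (3.9), and $h(z^+)=0$.

If the system is not separable, then $h(z^-)=0$. This says that $w_{0,n}\to0$. Therefore

$$\|y_n\|^2=\ell_{0,n}+\|w_{0,n}\|^2\to0.$$

Step 3. For a separable system, we construct a convex set in $E=\mathbb R^7\oplus\mathbb R^3$.

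Choose a Lipschitz invariant function $h$ with $h(z^+)=0$ and $h(z^-)=1$. Let $\mathbf e_0,\dots,\mathbf e_6$ be the standard basis of $\mathbb R^7$. For $z\in Z$, define in $\mathbb R^7$

$$q(z)=2\mathbf e_0+\sum_{i=1}^6z_i\mathbf e_i,\qquad p(z)=\frac{q(z)}{|q(z)|}.$$

Step 4 will show that this agrees with the $q$ of the algorithm. In $\mathbb R^3$ define

$$\bar y=\rho\,(1,0,0),\qquad b(z)=\rho\,\big(0,\cos\pi h(z),\sin\pi h(z)\big).$$

We have $z_i=2p_i/p_0$, and $p_0$ is bounded away from zero on $Z$. So $z$ is a Lipschitz function of $p(z)$. We may therefore fix $\rho\in(0,1]$ so small that

$$|b(z)-b(z')|\le2|p(z)-p(z')|\qquad(z,z'\in Z). \tag{3.12}$$

Put $\hat p(z)=p(z)+\frac12(\bar y+b(z))$. Let $C_0$ be the convex hull of the closed unit ball of $\mathbb R^7$, the point $\bar y$, and the set $\hat p(Z)$. It is compact.

Fix $z\in Z$ and omit it from the notation. For $\epsilon\in\{-1,0,1\}$ put

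$$N_\epsilon=(|q|-1)p+\frac\epsilon2(\bar y-b).$$

Since $|\bar y|=|b|$, we have $\langle N_\epsilon,p\rangle=\langle N_\epsilon,\hat p\rangle=|q|-1\ge1$.

This value is the maximum of $\langle N_\epsilon,\cdot\rangle$ on $C_0$. On the unit ball of $\mathbb R^7$ this is clear, and $\langle N_\epsilon,\bar y\rangle\le\frac12$. For $z'\in Z$, (3.12) gives

$$\langle N_\epsilon,\hat p(z')\rangle=(|q|-1)\Big(1-\frac12|p-p(z')|^2\Big)+\frac\epsilon8|b-b(z')|^2\le|q|-1.$$

Now $q=p+N_0$, $q+\bar y=\hat p+N_1$ and $q+b=\hat p+N_{-1}$. Proposition 2.1(i) yields

$$P_{C_0}q=p,\qquad P_{C_0}(q+\bar y)=P_{C_0}(q+b)=\hat p. \tag{3.13}$$

Step 4. We add two dimensions so that (3.7) produces the required vectors.

Put $\bar v_1=\bar v_2=0$, $\bar v_{i+3}=\mathbf e_i$ for $0\le i\le6$, and $\bar v_{10}=\bar y$. All these points lie in $C_0$. For a large $M>0$, define in $E\times\mathbb R^2$

$$C=\operatorname{conv}\Big((C_0\times\{0\})\cup\{(\bar v_l,M\nu_l):1\le l\le10\}\Big),\qquad x_0=\big(0,(-2M,0)\big).$$

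Since $C_0\times\{0\}\subset C\subset C_0\times\mathbb R^2$, the projections $P_C$ and $P_{C_0}$ agree on $E$, which we identify with $E\times\{0\}$. Since $0\in C$ and $\langle x_0,\cdot\rangle\le0$ on $C$, we have $o=P_Cx_0=0$.

Next,

$$-l^3x_0-(\bar v_l,M\nu_l)=\Big(-\bar v_l,\ M\big(l^2-\tfrac12\big)(2l,1)\Big), \tag{3.14}$$

and

$$\langle(2l,1),\nu_{l'}-\nu_l\rangle=-(l'-l)^2,\qquad\langle(2l,1),-\nu_l\rangle=-l^2-\tfrac12.$$

Let $x$ be any of the points generating $C$, other than $(\bar v_l,M\nu_l)$. The inner product of (3.14) with $x-(\bar v_l,M\nu_l)$ is at most $\operatorname{diam}C_0-M^2/2$. This is negative for large $M$.

Hence $d_l=P_C(-l^3x_0)=(\bar v_l,M\nu_l)$. By the choice of $\alpha_i$ and $\alpha_i'$, formula (3.7) gives $v_i=\mathbf e_i$ for $0\le i\le6$ and $y_0=\bar y$.

Step 5. We complete the proof of (ii).

For $T=P_C$, equation (3.13) says that

$$D_z\bar y=b(z),\qquad D_zb(z)=\bar y\qquad(z\in Z).$$

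Invariance of $h$ and its values at $z^\pm$ give $b(\phi_j(t))=\sigma_jb(\psi_j(t))$ for $0\le j\le J$. So if $y_n=\bar y$, then $w_{j,n}=b(\phi_j(t_n))$, and (3.8) gives $y_{n+1}=\bar y$.

Finally, $\langle\bar y,\cdot\rangle\ge0$ on $C$, so $-\bar y\notin C$. $\square$

We can now prove the main theorem.

**Theorem 3.8** *From a two-counter machine one can compute a viscosity scheme with the following properties. For admissible data, and under* (C1) *and* (C2), *the vectors computed in each run form a bounded set. Moreover:*

- (i) *If the machine is recurrent, the scheme is correct.*
- (ii) *Otherwise there are a starting point and admissible data, with $H=\mathbb R^{12}$, $F_1=F_2=0$ and $\Omega=C$ compact, for which the iterates converge to a point outside $\Omega$. This holds for all sequences satisfying* (C1) *and* (C2).

*Consequently, correctness of viscosity schemes is $\Pi^0_2$-hard, and in particular undecidable.*

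*Proof* Apply Algorithm 3.6, with $T=T_r$, to the gluing system of Lemma 3.5. Run (3.4) alongside it from $\bar x_0=x_0$, and put

$$x_n=\bar x_n-y_n\qquad(n\ge1).$$

This is a viscosity scheme, and its description is computable from the machine. Boundedness and (i) follow from Remark 3.3 and Theorem 3.7.

For (ii), take $C$, $x_0$ and $\bar y$ from Theorem 3.7(ii). Put $Q=H_2=H$, $A=B=I$, $F_1=F_2=0$, $g=0$ and $r=\lambda=\gamma=\mu=1$. Then $T_r=P_C$, $\Omega=C$, and the viscosity solution is $0$. Hence $\bar x_n\to0$ and $x_n\to-\bar y\notin\Omega$.

The last assertion follows from Lemma 2.5. $\square$

**Corollary 3.9** *Neither the correct nor the incorrect viscosity schemes are recursively enumerable. Consider any effectively axiomatized theory that proves only true statements about correctness. There is a correct scheme whose correctness it does not prove, and an incorrect scheme whose incorrectness it does not prove.*

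*Proof* The first assertion follows from $\Pi^0_2$-hardness. The second follows because the theorems of the theory can be enumerated. $\square$

In particular, no sound system of finite, mechanically checkable Lyapunov certificates covers all correct schemes, and no such system of counterexamples covers all incorrect ones. As an illustration, Theorem 3.8 produces a scheme that is correct exactly when there are infinitely many twin primes.

**Remark 3.10** The two cases of Theorem 3.8 are far apart. The hardness therefore persists if we fix $\varepsilon_n=1/(n+1)$ and $\theta_n=\frac12$, restrict the data to $\mathbb R^{12}$, or ask only for weak convergence to some point of $\Omega$.

Linear test problems cannot distinguish the two cases. If $T$ is affine, then $D_z$ is independent of $z$. Hence $w_{0,n}=0$, and $y_n\to0$ geometrically for every machine.

## 4 Application in multiple-set split feasibility and convex minimization

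Algorithm 3.6 uses no parameter sequences, so it also applies to time-invariant methods.

The multiple-set split feasibility problem [25] asks for a point $x$ with

$$x\in\bigcap_{i=1}^NC_i\quad\text{and}\quad Ax\in\bigcap_{j=1}^MQ_j, \tag{4.1}$$

where all the sets are closed and convex. In this section, put $f(x)=\frac12\sum_j\|Ax-P_{Q_j}Ax\|^2$, and let $0<\lambda<2/(M\|A\|^2)$.

**Theorem 4.1** *Fix $N,M\ge1$. It is $\Pi^0_2$-hard to decide whether a stationary scheme in $P_{C_1},\dots,P_{C_N}$ and $\lambda\nabla f$ converges weakly to a solution of every consistent problem* (4.1), *from every starting point.*

*Proof* Let $\bar x_0=x_0$ and

$$\bar x_{n+1}=P_{C_N}\cdots P_{C_1}(I-\lambda\nabla f)\bar x_n.$$

The factors are averaged, and their common fixed points are the solutions of (4.1). The iterates of a composition of averaged mappings with a common fixed point converge weakly to such a point [26]. So $\bar x_n$ converges weakly to a solution.

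Given a machine, compute $y_n$ from Lemma 3.5 and Algorithm 3.6 with $T=P_{C_1}$, and put $x_n=\bar x_n-y_n$. If the machine is recurrent, then $y_n\to0$, so $x_n$ converges weakly to a solution.

Otherwise take $C_1=C$ and $x_0$ from Theorem 3.7(ii). Let $A=I$, and let all the other sets be $\mathbb R^{12}$. Then $x_n=-\bar y\notin C_1$ for all $n\ge1$. $\square$

Strong convexity does not remove the obstruction. Let $\mathcal F_{\ell,L}$ denote the class of $\ell$-strongly convex functions on Hilbert spaces that have an $L$-Lipschitz gradient.

**Theorem 4.2** *Fix rational numbers $0<\ell<L$. It is $\Pi^0_2$-hard to decide whether a stationary scheme in $\nabla\varphi$ converges in norm to the minimizer of every $\varphi\in\mathcal F_{\ell,L}$, from every starting point. This remains true for functions on $\mathbb R^{12}$. It also remains true for schemes whose evaluation points and iterates all have the form $x_0$ plus a predetermined rational combination of earlier gradients.*

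*Proof* Keep $x_0$ in the state and define

$$Tx=x_0+\frac{L(x-x_0)-\nabla\varphi(x)}{L-\ell}.$$

This is a nonexpansive gradient of a convex function, so it is firmly nonexpansive. Given a machine, compute $y_n$ from Lemma 3.5 and Algorithm 3.6 with this $T$. Put

$$\bar x_0=x_0,\qquad\bar x_{n+1}=\bar x_n-\frac1L\nabla\varphi(\bar x_n),\qquad x_n=\bar x_n-y_n.$$

Induction through (3.7) and (3.8) shows that the evaluation points and iterates have the stated form.

The sequence $\bar x_n$ converges to the minimizer $x^*$. If the machine is recurrent, so does $x_n$.

Otherwise take $C$ and $x_0$ from Theorem 3.7(ii), and let

$$\varphi(x)=\frac\ell2\|x-x_0\|^2+\frac{L-\ell}2\operatorname{dist}(x,C)^2.$$

Then $\varphi\in\mathcal F_{\ell,L}$ and $T=P_C$. Hence $x_n\to x^*-\bar y\ne x^*$. $\square$

**Remark 4.3** The proofs use the prescribed initialization of the auxiliary vectors. They do not settle the decidability of absolute stability, where convergence is required from every initial state. Also, $\Pi^0_2$-hardness is a lower bound, and we do not determine the exact degree of these decision problems.

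## References

1. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **8**, 221-239 (1994)
2. Deng, BC, Chen, T, Dong, QL: Viscosity iteration methods for a split feasibility problem and a mixed equilibrium problem in a Hilbert space. *Fixed Point Theory Appl.* **2012**, Article ID 226 (2012)
3. Moudafi, A: Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **241**, 46-55 (2000)
4. Tian, M: A general iterative algorithm for nonexpansive mappings in Hilbert spaces. *Nonlinear Anal.* **73**, 689-694 (2010)
5. Drori, Y, Teboulle, M: Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.* **145**, 451-482 (2014)
6. Taylor, AB, Hendrickx, JM, Glineur, F: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* **161**, 307-345 (2017)
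7. Ryu, EK, Taylor, AB, Bergeling, C, Giselsson, P: Operator splitting performance estimation: tight contraction factors and optimal parameter selection. *SIAM J. Optim.* **30**, 2251-2271 (2020)
8. Lessard, L, Recht, B, Packard, A: Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* **26**, 57-95 (2016)
9. Upadhyaya, M, Banert, S, Taylor, AB, Giselsson, P: Automated tight Lyapunov analysis for first-order methods. *Math. Program.* **209**, 133-170 (2025)
10. Goujaud, B, Dieuleveut, A, Taylor, A: Counter-examples in first-order optimization: a constructive approach. *IEEE Control Syst. Lett.* **7**, 2485-2490 (2023)
11. Moore, C: Unpredictability and undecidability in dynamical systems. *Phys. Rev. Lett.* **64**, 2354-2357 (1990)
12. Blondel, VD, Bournez, O, Koiran, P, Papadimitriou, CH, Tsitsiklis, JN: Deciding stability and mortality of piecewise affine dynamical systems. *Theor. Comput. Sci.* **255**, 687-696 (2001)
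13. Blondel, VD, Tsitsiklis, JN: The boundedness of all products of a pair of matrices is undecidable. *Syst. Control Lett.* **41**, 135-140 (2000)
14. Neumann, E: Computational problems in metric fixed point theory and their Weihrauch degrees. *Log. Methods Comput. Sci.* **11**(4) (2015)
15. Kohlenbach, U, Pinto, P: Quantitative translations for viscosity approximation methods in hyperbolic spaces. arXiv:2102.03981 (2021)
16. Bauschke, HH, Combettes, PL: *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edn. Springer, Cham (2017)
17. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. *J. Nonlinear Convex Anal.* **6**, 117-136 (2005)
18. Xu, HK: Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **66**, 240-256 (2002)
19. Soare, RI: *Recursively Enumerable Sets and Degrees*. Springer, Berlin (1987)
20. Minsky, ML: *Computation: Finite and Infinite Machines*. Prentice-Hall, Englewood Cliffs (1967)
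21. Nelson, G, Oppen, DC: Fast decision procedures based on congruence closure. *J. ACM* **27**, 356-364 (1980)
22. Reich, S, Zalas, R: A modular string averaging procedure for solving the common fixed point problem for quasi-nonexpansive mappings in Hilbert space. *Numer. Algorithms* **72**, 297-323 (2016)
23. Maingé, PE: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **16**, 899-912 (2008)
24. Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. Preprint, arXiv:2612.09454 (2026)
25. Censor, Y, Elfving, T, Kopf, N, Bortfeld, T: The multiple-sets split feasibility problem and its applications for inverse problems. *Inverse Probl.* **21**, 2071-2084 (2005)
26. Byrne, C: A unified treatment of some iterative algorithms in signal processing and image reconstruction. *Inverse Probl.* **20**, 103-120 (2004)
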